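# The Value of Social Ties in Spectrum Access: Tight Efficiency Bounds for the Data-Rate Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In social group utility maximization (SGUM), each wireless user maximizes its own utility plus a weighted sum of its friends' utilities. Chen, Gong, Yang and Zhang analyzed SGUM spectrum access for interference minimization and left the data-rate game open. We determine the worst-case efficiency of this game at high SNR.

Users have equal transmit powers and equal SNR. They lie at arbitrary points of the plane, with path loss exponent above 2, and TV interference and channel availability satisfy a spatial regularity condition. The numbers of users and channels are arbitrary. Performance is measured by the total rate lost to interference.

When all ties have strength $w\in(0,1)$, a pure equilibrium need not exist. We construct a potential function with error $O(\log\log\mathrm{SNR})$, which yields an approximate equilibrium losing at most $2/(1+w)$ times the optimal loss. Up to $O(\log\log\mathrm{SNR})$ per user, every such equilibrium loses at most $\max\{2,\frac32(1+w)\}$ times the optimal loss. For an arbitrary directed social graph with ties at most $w$, the factor is $2(1+w)$. All three factors are tight as the SNR grows.

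With equal powers and the same regularity condition, we also treat every metric space and every common increasing concave interference cost. There, every equilibrium is within a factor of the optimum that does not depend on the numbers of users and channels. Best responses reach such a factor in expectation in logarithmic time.

## I. Introduction

Wireless devices are operated by people who often care about one another. The SGUM framework of Chen, Gong, Yang and Zhang [1] models this with ties $w_{nm}\in[0,1]$. Zero ties give a non-cooperative game, and full ties give network utility maximization (NUM). The basic question is how much of the distance between the two a given social graph recovers.

For database assisted spectrum access, [1] addresses this question when users minimize interference and ties are symmetric. It bounds the gap of the potential-maximizing equilibrium by a sum of channel gains, and its mixing time bound at low temperature is exponential in the number of users. The authors point out that their potential game approach fails for data rates.

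In this paper we solve the data-rate case to first order in $\log\mathrm{SNR}$. We assume equal powers, equal SNR, planar path loss with exponent above 2, and a regularity condition on the TV channels (Assumption 1). The table gives the worst-case ratio between the rate lost at equilibrium and the rate lost at the NUM solution.

| Social graph | Equilibrium | Tight ratio |
|---|---|---|
| All ties equal to $w$ | best | $2/(1+w)$ |
| All ties equal to $w$ | worst | $\max\{2,\frac32(1+w)\}$ |
| Arbitrary ties in $[0,w]$ | worst | $2(1+w)$ |

Equilibria here are approximate, with slack $O(\log\log\mathrm{SNR})$, and the last two rows allow an additive term of the same order per user. These errors do not depend on the placement or on the numbers of users and channels.

The first row quantifies the continuum proposed in [1]: the factor falls from 2 to 1 as ties strengthen. The second shows that this gain is free up to $w=1/3$, after which the worst equilibrium deteriorates. The structure of the ties also matters. With $N$ users and $N/2$ channels, an Erdős–Rényi social graph of any fixed density below one leaves the best-equilibrium factor at $2-o(1)$ or more, even if its ties have full strength.

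Two tools give these results. One is an approximate potential, built from the interference that remains after a user's strongest interferers are deleted. The other is a counting inequality that compares any two channel profiles. The second tool works in every metric space, and it also gives a constant price of anarchy and fast convergence for the interference game of [1].

Section II discusses related work and Section III gives the model. Section IV treats data rates, and Section V treats general costs. Sections VI and VII discuss limitations and conclude. Proofs are in the appendices.

## II. Related Work

Babadi and Tarokh [2] study selfish least-interference channel selection with $M$ channels and path loss exponent $\alpha$. They prove an asymptotic ratio of $M^{\alpha-1}$ for uniform linear arrays and raise the case of higher dimensions. Their journal version gives asymptotic bounds for further spatial configurations. Chen and Huang [3] bound the price of anarchy of a selfish data-rate game in terms of the instance's gains. Liu, Chong and Pezeshki [4] apply Vetta's submodular bounds to the interference game of [1], with an instance-dependent additive term.

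Bistritz and Leshem [5] prove convergence of approximate best responses for selfish data rates. They consider random placements in which interference vanishes asymptotically. Ásgeirsson and Mitra [6] allow arbitrary placements in a different game, where users decide whether to transmit. We know of no earlier ratio for channel selection that holds for every placement and is independent of the numbers of users and channels.

In congestion games, altruism can worsen the price of anarchy [7], [8], and altruism within groups can be worse than both extremes [9]. Chen, de Keijzer, Kempe and Schäfer [8] bound the price of stability of uniformly altruistic linear congestion games by $2/(1+w)$, mixing Rosenthal's potential with the social cost. We borrow that mixing step. The difficulty here is that the data-rate game has no exact potential to mix.

We also use the notion of a near-potential game [10] and drift arguments in the style of [11], [12]. Our counting inequality has the form of a good-$\lambda$ inequality [13], and its proof uses a Vitali covering.

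## III. System Model and SGUM Game Formulation

### A. Physical Network Model

There are $N$ users at distinct points of a metric space, and $M$ channels. All users transmit with power $P$, and every pair interferes, with gain $g_{nm}=Pd_{nm}^{-\alpha}$ for some $\alpha>0$. We put $g_{nn}=\infty$. Fix a constant $K\ge2^\alpha$. The triangle inequality gives

$$g_{nm}\ge\min\{g_{nl},g_{lm}\}/K\quad\text{for all }n,m,l.\tag{1}$$

User $n$ chooses a channel $a_n$ from a nonempty set $\mathcal M_n$ of vacant channels. Its TV interference on $c\in\mathcal M_n$ is $\omega^n_c\in[0,\infty)$, and we put $\omega_c^n=\infty$ for $c\notin\mathcal M_n$. The following assumption is in force throughout.

**Assumption 1.** For all users $n,m$ and channels $c$,

$$\omega^m_c\ge\min\{g_{nm},\omega^n_c\}/K.\tag{2}$$

Thus a channel that is noisy or barred at one user is not clean at a nearby user. With common vacant sets, (2) holds if $\omega_c^n$ varies over users by a factor of at most $K$.

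With common vacant sets it also holds for arbitrarily placed TV transmitters of power at least $P$ that obey the same path loss law. Indeed, a transmitter within $d_{nm}$ of $n$ is within $2d_{nm}$ of $m$. If there is none, every transmitter is at most twice as far from $m$ as from $n$.

Given a profile $\boldsymbol a$, the interference that $n$ would receive on channel $c$ is

$$\gamma_n(c)=\omega_c^n+\sum_{m\ne n:\,a_m=c}g_{nm}.$$

We write $\gamma_n(\boldsymbol a)=\gamma_n(a_n)$ and $\mu_n(\boldsymbol a)=\min_c\gamma_n(c)$.

### B. Social Group Utility

Let $F:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave. The individual utility $U_n$ is a constant minus $F(\gamma_n(\boldsymbol a))$. The NUM solution minimizes

$$C(\boldsymbol a)=\sum_nF(\gamma_n(\boldsymbol a)),$$

and we denote the minimum by $C^*$. The game of [1] has $F(x)=x$.

User $n$ maximizes $S_n=U_n+\sum_{m\neq n}w_{nm}U_m$. The ties $w_{nm}\in[0,1]$ need not be symmetric. They are *uniform* if all of them equal the same $w$.

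Let $x_m$ be the interference at $m$ when $n$ is silent, and put $\ell_{nm}=F(x_m+g_{nm})-F(x_m)$. For $c\in\mathcal M_n$, define the *harm* and the *perceived cost* of joining $c$ by

$$H_n(c)=\sum_{m\ne n:\,a_m=c}\ell_{nm},\qquad \phi_n(c)=F(\gamma_n(c))+\sum_{m\ne n:\,a_m=c}w_{nm}\ell_{nm}.$$

Up to terms that do not depend on $c$,

$$S_n(c,a_{-n})=-\phi_n(c),\qquad C(c,a_{-n})=F(\gamma_n(c))+H_n(c).\tag{3}$$

**Definition 1.** A profile is an *$\varepsilon$-SNE* if $\phi_n(a_n)\le\min_c\phi_n(c)+\varepsilon$ for every $n$. A $0$-SNE is a *socially-aware Nash equilibrium* (SNE).

## IV. Social Group Utility Maximization for Data Rates

### A. Game Formulation

In this section the users lie in the Euclidean plane and $\alpha>2$. Thermal noise is normalized to 1, and every user has the same SNR $s>0$. The utility of user $n$ is its Shannon rate $\ln(1+s/(1+\gamma_n))$. Put $\Lambda=\ln(1+s)$. The cost is the lost rate

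$$F(x)=\Lambda-\ln\Big(1+\frac{s}{1+x}\Big).$$

The sum rate is therefore $N\Lambda-C$. Direct calculation gives, for $\lambda\ge1$,

$$F(0)=0,\quad F\le\Lambda,\quad F(\lambda x)\le F(x)+\ln\lambda,\quad F'(x)\le\min\{1,1/x,s/x^2\}.\tag{4}$$

Set $\kappa=\lceil\Lambda\rceil+2$ and $\eta=\ln\kappa$, so that $\eta>1$ and $\eta\sim\ln\ln s$ as $s\to\infty$. Except in Appendices A and E, constants in $O(\cdot)$ depend only on $\alpha$ and $K$.

### B. Properties of the Game

The obstacle noted in [1] is real at every interior point of the continuum.

**Proposition 1.** *For every $s>0$ and $0<w<1$, some network with three users, two channels and uniform ties $w$ has no SNE.*

The proof is given in Appendix A. We next show that this obstacle is of lower order.

Let $\gamma_n^{(k)}$ be the interference at $n$ after its $k-1$ strongest co-channel users are deleted, or all of them if there are fewer. TV interference is never deleted. In particular $\gamma_n^{(1)}=\gamma_n$.

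**Lemma 1.** *Let a silent user $n$ join a channel $c\in\mathcal M_n$. Let $T_k$ be its value of $\gamma_n^{(k)}$ there, and let $\Delta_k$ be the resulting increase in $\sum_{m\ne n}F(\gamma_m^{(k)})$. For $1\le k\le\kappa$,*

$$\Delta_k=k\,[F(T_k)-F(T_{k+1})]+O(k+\eta).$$

The case $k=1$ reads

$$H_n(c)=F(\gamma_n(c))-F(\gamma_n^{(2)}(c))+O(\eta).\tag{5}$$

Lemma 1 suggests weights under which these increments telescope. Define

$$\Psi(\boldsymbol a)=\sum_n\sum_{k=1}^{\kappa}\frac{F(\gamma^{(k)}_n(\boldsymbol a))}{k(k+1)},\qquad \Phi=(1-w)\Psi+wC.$$

**Theorem 1.** *There is a constant $c_0=c_0(\alpha,K)$ with the following property. In the data-rate game with uniform ties $w\in[0,1]$, every unilateral move of a user $n$ changes $\Phi$ and $\phi_n$ by amounts that differ by at most $c_0\eta$. Hence every sequence of moves that each gain more than $c_0\eta$ is finite, and a $c_0\eta$-SNE exists.*

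The proofs of Lemma 1 and Theorem 1 are given in Appendix B.

### C. Performance Analysis

**Theorem 2.** *In the data-rate game with uniform ties $w$, every minimizer $\hat{\boldsymbol a}$ of $\Phi$ is a $c_0\eta$-SNE and satisfies*

$$C(\hat{\boldsymbol a})\le\frac{2}{1+w}\,C^*.$$

The proof is given in Appendix B. Equivalently, the sum rate of $\hat{\boldsymbol a}$ falls short of the NUM sum rate by at most $\frac{1-w}{1+w}C^*$.

To control all equilibria, we show that few users can find every channel bad unless some users suffer in every profile.

**Lemma 2.** *Consider any metric space and any $\alpha>0$. For profiles $\boldsymbol a,\boldsymbol b$, a level $\tau>0$ and $0<\epsilon\le1$, put $h=\epsilon\tau/(8K^5)$ and*

$$X=\{n:\mu_n(\boldsymbol a)>\tau\},\qquad Y=\{n:\gamma_n(\boldsymbol b)\ge h/K^5\},$$

$$W=\{n:\gamma_n(\boldsymbol a)>\tau/(4K)\},\qquad V=\{n:\gamma_n^{(2)}(\boldsymbol a)\le\tau,\ \gamma_n(\boldsymbol a)\ge h\}.$$

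*Then*

$$|X|\le2|Y|+\epsilon|W|,\qquad |X|\le\tfrac32|Y|+\tfrac14|V|+\epsilon|W|.\tag{6}$$

The proof is given in Appendix C. Define

$$\mathrm{Reg}(\boldsymbol a)=\sum_n\big[\phi_n(a_n)-\min_c\phi_n(c)\big],\qquad \rho(w)=\max\{2,\tfrac32(1+w)\}.$$

**Theorem 3.** *In the data-rate game with all ties in $[0,w]$, every profile satisfies*

$$C(\boldsymbol a)\le2(1+w)\,C^*+\mathrm{Reg}(\boldsymbol a)+O(N\eta).$$

*If the ties are uniform and equal to $w$, the factor $2(1+w)$ can be replaced by $\rho(w)$.*

The proof is given in Appendix D. At a $c_0\eta$-SNE, the term $\mathrm{Reg}$ is absorbed into $O(N\eta)$.

The constants have a simple intuition. In a cluster of $2M$ users, selfish users may pair up, so that all of them suffer. A planner can keep $M-1$ users alone and let only $M+1$ suffer, which explains the factor 2. A tie multiplies the cost of disturbing a solitary user by $1+w$. This protects good profiles, but it also lets solitary users lock in bad ones. Under uniform ties a colliding pair pays the same surcharge, so the lock-in effect needs collisions of three or more users, which explains the factor $3/2$.

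**Theorem 4.** *Fix $w\in[0,1]$ and $\delta>0$. Each statement below holds, for all large $s$, for some family of placements on a line with $N$ and $M$ independent of $s$. All channels are vacant, there is no TV interference, and $C^*=\Theta(\Lambda)$.*

*(a) For every social graph with ties in $[0,w]$, every $o(\Lambda)$-SNE has $C\ge(\frac2{1+w}-\delta)C^*$.*

*(b) With uniform ties $w$, some exact SNE has $C\ge(\rho(w)-\delta)C^*$.*

*(c) With suitable symmetric ties in $\{0,w\}$, some exact SNE has $C\ge(2(1+w)-\delta)C^*$.*

*(d) Take any $M\ge2$ and any social graph on $N=2M$ users. Suppose there are no disjoint sets $A,B$ of $m$ users each such that $w_{nl}>0$ for all $n\in A$ and $l\in B$. Then every $o(\Lambda)$-SNE has $C\ge\big(\frac{2(M-2m)}{M+1}-\delta\big)C^*$.*

The proof is given in Appendix E. Since $\eta=o(\Lambda)$, parts (a)–(c) show that no factor in Theorems 2 and 3 can be improved.

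Part (d) applies to an Erdős–Rényi graph with a fixed link probability $p\in(0,1)$. The expected number of such pairs $(A,B)$ is at most $N^{2m}p^{m^2}$, which tends to zero for $m=\lceil3\ln N/\ln(1/p)\rceil$. With high probability the factor in (d) is then $2-\delta-o(1)$. In the worst case, therefore, weak ties to everyone achieve what strong ties to a random 99% of the users do not. This does not contradict the average-case simulations in [1].

### D. Distributed Spectrum Access Algorithm

**Algorithm 1.** Each user has an independent Poisson clock of rate 1. When its clock rings, user $n$ moves to a channel that minimizes $\phi_n$, breaking ties by a fixed rule.

The algorithm may cycle forever, but its performance is controlled after a time that does not depend on $N$.

**Theorem 5.** *Run Algorithm 1 in the data-rate game from any profile. If all ties lie in $[0,w]$, then*

$$\mathbb E\,C(\boldsymbol a(t))\le4(1+w)C^*+O(N\eta)\quad\text{for all }t\ge\eta.$$

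*If the ties are uniform and equal to $w$, then also*

$$\frac1t\int_0^t\mathbb E\,C(\boldsymbol a(u))\,du\le\rho(w)C^*+O(N\eta)\quad\text{for all }t\ge\Lambda.$$

The proof is given in Appendix D.

## V. Social Group Utility Maximization for General Costs

We return to the general model of Section III, with any metric space and any $\alpha>0$. The bounds are now purely multiplicative.

**Theorem 6.** *For every cost $F$ as in Section III and all ties in $[0,1]$, the following hold.*

*(a) Every SNE has $C\le(2K)^{13}C^*$.*

*(b) Run Algorithm 1 from any profile, and let $t_0$ be the first time by which all users have updated. Then $\mathbb E t_0\le1+\ln N$, and*

$$\mathbb E\,C(\boldsymbol a(t_0+t))\le(2K)^{15}C^*\quad\text{for all }t\ge4\ln N.$$

The proof is given in Appendix F. The theorem covers total interference and lost rate. It also covers the delay $F(x)=1/\ln(1+s/(1+x))$, which is concave because $1/\ln(1+1/y)=\int_0^1y^u(1+y)^{1-u}du$. In the delay game, every SNE thus attains a constant fraction of the best harmonic mean of the rates.

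We can also bound the randomized algorithm of [1]. There, an updating user proposes a uniformly random vacant channel $c$ and accepts it with probability $\min\{1,e^{-\theta(\phi_n(c)-\phi_n(a_n))}\}$.

**Corollary 1.** *For $F(x)=x$, symmetric ties and unit clock rates, the algorithm of [1] satisfies*

$$\mathbb E\,C(\boldsymbol a(t))\le(2K)^{11}C^*+2MN/\theta+2e^{-t/(2M)}C(\boldsymbol a(0)).$$

The proof is given in Appendix F. The decay rate does not depend on $N$ or $\theta$, so this guarantee does not require the chain to mix.

## VI. Further Discussion

Assumption 1 cannot be dropped from Theorem 6. Take three equidistant users with $F(x)=x$, uniform ties, no TV interference on vacant channels, and vacant sets $\{1\},\{1,2\},\{2,3\}$. The profile $(1,1,2)$ is an SNE with positive cost, while $C^*=0$.

Exponential dependence on $\alpha$ is also necessary. Take three channels and four selfish users with $F(x)=x$ and no TV interference. Let all distances be 1 except $d_{34}=2$. The SNE $(1,1,2,3)$ costs $2^\alpha C^*$.

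The method handles the negative ties proposed in [1] when $F(x)=x$. If all ties lie in $[-\nu,1]$ with $0\le\nu<1$, then $(1-\nu)\gamma_n(c)\le\phi_n(c)\le2\gamma_n(c)$. Inequality (11) below, with $\epsilon=(1-\nu)/(16K)$, then gives $C\le2^{10}K^{11}(1-\nu)^{-2}C^*$ at every SNE. At the zero-sum value $-1$, two users are indifferent to colliding, and no bound holds.

Our results have three main limitations. The constants in the additive terms and in Theorem 6 are large, so the bounds describe scaling and are not numerical predictions at practical SNR. We do not treat unequal powers or unequal SNR. For non-uniform ties we do not prove that approximate equilibria exist, and we do not know whether the factor $4(1+w)$ in Theorem 5 is tight.

## VII. Conclusion

For planar networks with equal powers, equal SNR and regular TV interference, we have determined the high-SNR efficiency of SGUM spectrum access with data rates. Uniform ties improve the best-equilibrium factor from 2 to $2/(1+w)$. They leave the worst-equilibrium factor unchanged up to $w=1/3$, while arbitrary ties can raise it to $2(1+w)$. For general concave costs, path loss and the regularity condition already guarantee a constant factor, and best responses reach it quickly for every social graph.

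## Appendix A: Proof of Proposition 1

Let both channels be vacant, with $\omega_c^n=\omega_n$ and $\omega_1<\omega_2<\omega_3$ close to 1. Then (2) holds. Put $\lambda_n=F'(\omega_n)$ and $b_{nm}=\lambda_n+w\lambda_m$. Since $F$ is strictly concave,

$$b_{12}b_{23}b_{31}-b_{13}b_{21}b_{32}=w(1-w)(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)(\lambda_1-\lambda_3)>0.$$

Let $\xi>1$ be the cube root of the ratio of these two products. There are positive numbers $z_{nm}=z_{mn}$ with

$$b_{12}z_{12}=\xi b_{13}z_{13},\qquad b_{23}z_{23}=\xi b_{21}z_{12},\qquad b_{31}z_{13}=\xi b_{32}z_{23}.$$

When the $\omega_n$ are close together, the $z_{nm}$ are nearly equal. Hence some planar triangle has gains $g_{nm}=\zeta z_{nm}$, for any $\zeta>0$.

Sharing a channel with $m$ alone costs user $n$ the amount $F(\omega_n)+\zeta b_{nm}z_{nm}+O(\zeta^2)$. Take $\zeta$ small. If exactly the pair $\{1,2\}$, $\{2,3\}$ or $\{3,1\}$ shares a channel, then user 1, 2 or 3, respectively, gains by moving. If all three share a channel, each gains by moving. ∎

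## Appendix B: Proofs of Lemma 1 and Theorems 1 and 2

**Proof of Lemma 1.** Number the other users on $c$ as $1,\dots,J$, so that $u_j=g_{nj}$ is nonincreasing. Then $T_k=\omega_c^n+\sum_{j\ge k}u_j$.

Let $x_j$ be the value of $\gamma_j^{(k)}$ before $n$ joins. It increases by $\delta_j=\min\{u_j,v_j\}$, where $v_j$ is the $(k-1)$-th largest gain at $j$ from the other $J-1$ users. Here $v_j=\infty$ if $k=1$, and $v_j=0$ if $J<k$. If $J<k$, then $\Delta_k=0$ and $T_k=T_{k+1}$. So assume $J\ge k$, and put $e_j=F(x_j+\delta_j)-F(x_j)\geq 0$.

*Users $j\le k$.* By (1), $g_{jl}\ge\min\{u_k,u_l\}/K$ for all $l\neq j$. Hence $\delta_j\ge u_k/K$. Also $\delta_j\le Ku_k$. Otherwise (1) would give $k$ users, namely $j$ and its $k-1$ strongest interferers, whose gains to $n$ exceed $u_k$.

Put $p=\min\{u_k,T_{k+1}\}$. The lower bounds on $g_{jl}$ and (2) give

$$x_j\ge\frac1K\Big(\min\{u_k,\omega_c^n\}+\sum_{l>k}u_l\Big)\ge\frac pK.$$

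If $T_{k+1}\ge u_k/K$, then $\delta_j\le K^2p$. If $T_{k+1}<u_k/K$, then (1) forces $g_{jl}\le Ku_l$ for $l>k$, and (2) forces $\omega_c^j\le K\omega_c^n$. In that case $x_j\le KT_{k+1}=Kp$. In both cases

$$p/K\le\min\{x_j,\delta_j\}\le K^2p.$$

By (4), for all $x,y\ge0$,

$$F(x+y)-F(x)=F(y)-F(\min\{x,y\})+O(1).$$

Apply this to $(x_j,\delta_j)$ and to $(T_{k+1},u_k)$, and use (4) again. We obtain $e_j=F(T_k)-F(T_{k+1})+O(1)$. These $k$ users give the main term, with error $O(k)$.

*Users $j>k$.* Each of the users $1,\dots,j-1$ has gain at least $u_j/K$ at $j$. Hence $y_j:=u_j/x_j\le K/(j-k)$. By concavity and (4),

$$e_j\le u_jF'(x_j)\le\min\{y_j,\ u_j,\ K^2s/u_j\}.$$

Put $\beta=1-2/\alpha$ and $q=\lceil\kappa^{2/\beta}\rceil$. The users with $k<j\le k+q$ contribute at most $K(1+\ln q)=O(\eta)$. For $j>k+q$,

$$e_j\le y_j^{2/\alpha}\min\{K/q,\ u_j,\ K^2s/u_j\}^{\beta}.\tag{7}$$

We claim that $\sum y_j^{2/\alpha}\le32k$ over each class $\{j>k:2^l\le u_j<2^{l+1}\}$, $l\in\mathbb Z$. Let $r_j$ be the distance from $j$ to its $k$-th nearest other user among $1,\dots,J$. Then $r_j\le2d_{nj}$ and $x_j\ge Pr_j^{-\alpha}$, so $y_j^{2/\alpha}\le(r_j/d_{nj})^2$.

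The open discs of radius $r_j/2$ about the users $j$ cover each point at most $k$ times. Indeed, if $k+1$ of them met, the center $j$ of the largest would have $k$ other users at distance less than $r_j$. Let $d$ be the largest $d_{nj}$ in the class. The discs lie within distance $2d$ of $n$, so comparing areas gives $\sum r_j^2\le16kd^2$. Since $d_{nj}^2\ge d^2/2$ throughout the class, the claim follows.

There are $O(\kappa)$ classes with $1/q\le2^l\le q(1+s)$. In each, the last factor of (7) is $O(q^{-\beta})$. Over the remaining classes, this factor is bounded by two geometric series of total $O(q^{-\beta})$. The users $j>k+q$ therefore contribute $O(k\kappa q^{-\beta})=O(1)$. ∎

**Proof of Theorem 1.** By Lemma 1, when a silent user $n$ joins $c$, the function $\Psi$ increases by

$$\sum_{k=1}^\kappa\frac{F(T_k)+\Delta_k}{k(k+1)}=\sum_{k=1}^\kappa\Big[\frac{F(T_k)}k-\frac{F(T_{k+1})}{k+1}\Big]+O(\eta).$$

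The sum telescopes to $F(T_1)-F(T_{\kappa+1})/(\kappa+1)$, and $F\le\Lambda<\kappa$. So the increase is $F(\gamma_n(c))+O(\eta)$. By (3), $\Phi$ increases by

$$F(\gamma_n(c))+wH_n(c)+O(\eta)=\phi_n(c)+O(\eta).$$

Subtracting the increases for two channels proves the first assertion. A move that gains more than $c_0\eta$ therefore strictly decreases $\Phi$, which proves the rest. ∎

**Proof of Theorem 2.** By Theorem 1, $\hat{\boldsymbol a}$ is a $c_0\eta$-SNE. The term $k=1$ of $\Psi$ equals $C/2$. The weights sum to less than 1 and $\gamma_n^{(k)}\le\gamma_n$, so $C/2\le\Psi\le C$. Thus $\frac{1+w}2C\le\Phi\le C$, and $\frac{1+w}2C(\hat{\boldsymbol a})\le\min\Phi\le C^*$. ∎

## Appendix C: Proof of Lemma 2

Users are said to be *on* their channels under $\boldsymbol a$, unless $\boldsymbol b$ is named. Define

$$W_c=\{j\in W:a_j=c\},\qquad D_c(n)=\sum_{j\in W_c}\min\{g_{nj},h\},$$

$$E=\{n\notin Y:D_{b_n}(n)>\tau/(2K^5)\}.$$

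*Step 1: $|E|\le\frac\epsilon2|W|$.* Fix $c$, and put $E_c=\{n\in E:b_n=c\}$ and $B(n,u)=\{j:g_{nj}\ge u\}$. For $n\in E_c$,

$$\int_0^h|W_c\cap B(n,u)|\,du=D_c(n)>\frac{4h}\epsilon,$$

$$\int_0^h|E_c\cap B(n,u/K)|\,du\le h+K\gamma_n(\boldsymbol b)\le2h.$$

So some $u_n\in(0,h]$ satisfies $|E_c\cap B(n,u_n/K)|\le\frac\epsilon2|W_c\cap B(n,u_n)|$.

Go through $E_c$ in order of increasing $u_n$. Select $n$ if $B(n,u_n)$ is disjoint from the balls already selected. For each $m\in E_c$, the ball $B(m,u_m)$ meets a selected ball $B(n,u_n)$ with $u_n\le u_m$. By (1), $m\in B(n,u_n/K)$. Summing over the selected users gives $|E_c|\le\frac\epsilon2|W_c|$. Now sum over $c$.

*Step 2: cells.* Call two users *close* if their gain is at least $h$, and measure hop distance in the resulting graph. Choose a maximal set $Z\subseteq X$ with pairwise hop distances at least 7. Assign each user within 6 hops of $Z$ to a nearest member of $Z$.

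The resulting disjoint cells cover $X$, and the cell of $z$ contains every user within 3 hops of $z$. Two users $n,n'$ of one cell are at most $12\le2^4$ hops apart. Applying (1) through four halvings gives $g_{nn'}\ge h/K^4$. By (1) and (2),

$$D_c(n)\ge D_c(n')/K^5,\qquad\omega_c^n\ge\min\{\omega_c^{n'},h\}/K^5.\tag{8}$$

Fix a cell $Q$ with center $z$. Call a channel $c$ *quiet* if every $n\in Q$ has $\omega_c^n<h$ and $D_c(n)\le\tau/2$. Let $f$ be the number of quiet channels.

By (8), each user of $Q\setminus(Y\cup E)$ uses a quiet channel under $\boldsymbol b$. No two of these users share a channel under $\boldsymbol b$, since both would then belong to $Y$. Hence

$$|Q|-f\le|Q\cap(Y\cup E)|.\tag{9}$$

*Step 3: distant interference.* We claim that for quiet $c$ and $n\in Q$,

$$\omega_c^n+\sum_{j:\,a_j=c,\ g_{nj}<h}g_{nj}\le\tau.\tag{10}$$

The terms with $j\in W$ sum to at most $D_c(n)\le\tau/2$. Among the remaining terms, if any, let $j_0$ give the largest. For each other remaining $j$, (1) gives $g_{nj}\le Kg_{j_0j}$. These terms therefore sum to at most $h+K\gamma_{j_0}(\boldsymbol a)\le h+\tau/4$. The total is at most $2h+3\tau/4$, and $h\le\tau/8$. This proves (10).

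*Step 4: counting.* Let $q_c$, $x_c$ and $v_c$ be the numbers of users on $c$ in $Q$, $Q\cap X$ and $Q\cap V$. Put $e_c=q_c-1$ for quiet $c$, and $e_c=q_c$ otherwise. Then $\sum_ce_c=|Q|-f$. We show that

$$x_c\le2e_c\qquad\text{and}\qquad x_c\le\tfrac32e_c+\tfrac14v_c.$$

Both are clear if $c$ is not quiet or if $q_c\ge3$. So let $c$ be quiet. Since $z\in X$, (10) provides a user $r\ne z$ on $c$ that is close to $z$. In particular $q_c\ge1$.

- If $q_c=1$, then no other user on $c$ is close to $r$, since such a user would lie in $Q$. By (10), $r\notin X$. So $x_c=0$.
- If $q_c=2$ and $x_c\le1$, both inequalities are immediate.
- If $q_c=x_c=2$, then $r\in X$. By (10), another user $p$ on $c$ is close to $r$. Any third user on $c$ close to $r$ or $p$ would be within 3 hops of $z$, and hence in $Q$. So there is none, and (10) gives $r,p\in V$. Thus $v_c=2$ and $e_c=1$, and both inequalities hold.

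Summing over channels and cells and using (9), we get

$$|X|\le2(|Y|+|E|),\qquad|X|\le\tfrac32(|Y|+|E|)+\tfrac14|V|.$$

Step 1 completes the proof. ∎

## Appendix D: Proofs of Theorems 3 and 5

**Proof of Theorem 3.** Apply Lemma 2 with $\boldsymbol b$ optimal and $\epsilon=1/\kappa$, and integrate over $\tau$ against $dF(\tau)$. Put $\mathcal H=\sum_nH_n(a_n)$. By (4) and (5),

$$\int|X|\,dF=\sum_nF(\mu_n),\qquad\epsilon\int|W|\,dF\le\frac{N\Lambda}{\kappa}\le N,$$

$$\int|Y|\,dF=\sum_nF\big(8K^{10}\kappa\,\gamma_n(\boldsymbol b)\big)\le C^*+O(N\eta),$$

$$\int|V|\,dF=\sum_n\big[F(8K^5\kappa\,\gamma_n(\boldsymbol a))-F(\gamma_n^{(2)}(\boldsymbol a))\big]\le\mathcal H+O(N\eta).$$

Combine the two inequalities in (6) with weights $1-\lambda$ and $\lambda$, where $\lambda\in[0,1]$. This gives

$$\sum_nF(\mu_n)\le\Big(2-\frac\lambda2\Big)C^*+\frac\lambda4\mathcal H+O(N\eta).\tag{D1}$$

Evaluating $\phi_n$ on a channel that attains $\mu_n$ and using (5), we have

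$$\min_c\phi_n(c)\le(1+w)F(\mu_n)+O(\eta).\tag{D2}$$

For arbitrary ties, $C\le\sum_n\phi_n(a_n)$. Then (D2) and (D1) with $\lambda=0$ prove the first bound.

For uniform ties, $\sum_n\phi_n(a_n)=C+w\mathcal H$. Hence

$$C+w\mathcal H\le\mathrm{Reg}+(1+w)\Big[\Big(2-\frac\lambda2\Big)C^*+\frac\lambda4\mathcal H\Big]+O(N\eta).$$

Take $\lambda=\min\{1,4w/(1+w)\}$. The coefficient of $\mathcal H\geq0$ on the right is then at most $w$, and the coefficient of $C^*$ is $\rho(w)$. ∎

**Proof of Theorem 5.** Suppose $n$ updates to $c$. By (3) and (5), $C$ changes by at most

$$2F(\gamma_n(c))-F(\gamma_n(\boldsymbol a))+O(\eta).$$

Moreover $F(\gamma_n(c))\le\phi_n(c)$, which is bounded by (D2). Sum over $n$ and use (D1) with $\lambda=0$ to obtain

$$\frac d{dt}\mathbb EC\le4(1+w)C^*+O(N\eta)-\mathbb EC.$$

The initial cost is at most $N\Lambda$, and $e^{-t}\Lambda\le1$ for $t\ge\eta$. The first bound follows.

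For uniform ties, Theorems 1 and 3 give

$$\frac d{dt}\mathbb E\Phi\le-\mathbb E\,\mathrm{Reg}+c_0N\eta\le\rho(w)C^*+O(N\eta)-\mathbb EC.$$

Integrate over $[0,t]$ and use $0\le\Phi\le N\Lambda$. ∎

## Appendix E: Proof of Theorem 4

In this appendix, constants may depend on the fixed parameters of the construction. Say that a gain has *level* $\sigma\in(0,1]$ if it is $\Theta(s^\sigma)$. Its cost is then $\sigma\Lambda+O(1)$. The patterns below are realized by nested clusters on a line, with distances of order $s^{-\sigma/\alpha}$. Put $\sigma_1=1/5$, and let $\zeta>0$ be small. In every construction $N>M$ and all levels are at least $\sigma_1$, so $C^*=\Theta(\Lambda)$.

**Parts (a) and (d).** Take two groups of $M$ users. Gains between the groups have level $\sigma_1$, and gains within a group have level $\sigma_2>\sigma_1$. Spreading one group over all channels and putting the other on a single channel shows that

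$$C^*\le(M\sigma_2+\sigma_1)\Lambda+O(1).$$

Call a user *crowded* if it shares a channel with a member of its own group. Its perceived cost is at least $\sigma_2\Lambda-O(1)$, and some channel contains no member of its group.

For (a), take $\sigma_2=(1+w)\sigma_1+\zeta$. By (5), moving to that channel costs at most $(1+w)\sigma_1\Lambda+O(\eta)$. So an $o(\Lambda)$-SNE has no crowded user, and every channel carries one user from each group. Thus $C=2M\sigma_1\Lambda+O(1)$. The resulting lower bound on $C/C^*$ tends to $2/(1+w)$ as $M\to\infty$ and $\zeta\to0$.

For (d), take $\sigma_2=\sigma_1+\zeta$. Consider a crowded user and a channel that misses its group. Moving there costs at most $\sigma_1\Lambda+O(1)$ in each of three cases:

- the channel is empty;
- it holds at least two users, so that the harm is $O(1)$;
- it holds one user, to whom the crowded user has no tie.

In an $o(\Lambda)$-SNE, each channel missing a group therefore holds exactly one user, and all crowded users of that group have positive ties to it. If a group missed $m$ channels, it would have at least $m$ crowded users, contradicting the hypothesis. So at least $M-2m$ channels carry both groups, and $C\ge2(M-2m)\sigma_1\Lambda-O(1)$. Take $\zeta$ small.

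**Parts (b) and (c).** Take $r\in\{2,3\}$ core groups of $k$ users each, $(r-1)k$ outer users, and $M=rk$ channels. Gains within a core group have level 1. Gains between core groups have level $\sigma_2\in[\sigma_1,2\sigma_1]$. All gains involving an outer user have level $\sigma_1$.

Let $\boldsymbol a$ place one user from each core group on each of $k$ channels, and give every outer user its own channel. Alternatively, the core users can take distinct channels while all outer users share one. Hence

$$C(\boldsymbol a)=rk\sigma_2\Lambda+O(1),\qquad C^*\le((r-1)k+1)\sigma_1\Lambda+O(1).$$

The resulting lower bound on $C(\boldsymbol a)/C^*$ tends to $\frac r{r-1}\cdot\frac{\sigma_2}{\sigma_1}$ as $k\to\infty$.

Outer users have perceived cost zero. A core user has perceived cost at most $\frac45\Lambda+O(1)$, while any other core channel would cost it at least $\Lambda-O(1)$. Joining an outer user with gain $g$ and tie $w$ would cost $(1+w)F(g)$. It remains to exclude this last move, which we do in three settings.

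1. Take $r=2$, uniform ties and $\sigma_2=\sigma_1$. Put the outer users in the middle third of the segment between the core groups. A core user pays $(1+w)F(g')$, where $g'$ is the gain from its partner, and $g'<g$. So $\boldsymbol a$ is an SNE, and the limiting ratio is 2.
2. Take $w>0$, $r=3$, uniform ties and $\sigma_2=(1+w)\sigma_1-\zeta$. The two partners of a core user already interfere with each other at level $\sigma_2$, so it harms them by only $O(1)$. It pays $\sigma_2\Lambda+O(1)$, which is less than $(1+w)F(g)$ for large $s$. The limiting ratio is $\frac32(1+w)$ as $\zeta\to0$.
3. Take $w>0$, $r=2$ and the same $\sigma_2$ as in setting 2. Put ties $w$ between core and outer users, and no other ties. A core user again pays $\sigma_2\Lambda+O(1)$. The limiting ratio is $2(1+w)$.

Settings 1 and 2 prove (b). Setting 3 proves (c) for $w>0$, and setting 1 proves it for $w=0$. ∎

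## Appendix F: Proofs of Theorem 6 and Corollary 1

Integrate the first inequality of (6) against $dF$, with $\boldsymbol b$ optimal. Since $F(0)\ge0$ and $F(\lambda x)\le\lambda F(x)$ for $\lambda\ge1$, every profile satisfies

$$\sum_nF(\mu_n(\boldsymbol a))\le\frac{16K^{10}}\epsilon\,C^*+4K\epsilon\,C(\boldsymbol a)\qquad(0<\epsilon\le1).\tag{11}$$

We next bound the harm. Order the other users on $c$ so that $u_j=g_{nj}$ is nonincreasing, and put $p_j=\sum_{l\ge j}u_l$. By (1), user $j$ receives at least $p_{j+1}/K$ when $n$ is silent. Using concavity twice,

$$\ell_{nj}\le F\Big(\frac{p_{j+1}}K+u_j\Big)-F\Big(\frac{p_{j+1}}K\Big)\le K\Big[F\Big(\frac{p_j}K\Big)-F\Big(\frac{p_{j+1}}K\Big)\Big].$$

The sum telescopes, so $H_n(c)\le KF(\gamma_n(c))$. Therefore

$$F(\gamma_n(c))\le\phi_n(c)\le F(\gamma_n(c))+H_n(c)\le2KF(\gamma_n(c)).\tag{12}$$

This also holds when only some of the users are present. In particular, a best response $c$ satisfies $F(\gamma_n(c))\le2KF(\mu_n)$.

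**Proof of Theorem 6.** At an SNE, $C\le2K\sum_nF(\mu_n)$. Taking $\epsilon=1/(16K^2)$ in (11) gives $C\le2^{10}K^{13}C^*$. This proves (a).

For (b), (3) and (12) show that an update by $n$ changes $C$ by at most $4K^2F(\mu_n)-F(\gamma_n(\boldsymbol a))$. Taking $\epsilon=1/(32K^3)$ in (11) gives

$$\frac d{dt}\mathbb EC\le2^{11}K^{15}C^*-\frac12\mathbb EC.\tag{13}$$

We now bound the cost at time $t_0$. Apply Lemma 2 with $\boldsymbol b$ optimal, $\epsilon=1/(2N)$ and any $\tau>16NK^{10}\max_m\gamma_m(\boldsymbol b)$. Then $Y$ is empty and $|X|\le1/2$, so $X$ is empty. Hence $F(\mu_n)\le16NK^{10}C^*$ for every user in every profile.

Build $\boldsymbol a(t_0)$ by inserting the users in the order of their last updates. When $n$ is inserted, its interference is at most what it received just after that update. By (12), the insertion adds at most $4K^2\cdot16NK^{10}C^*$ to the cost. So $C(\boldsymbol a(t_0))\le64K^{12}N^2C^*$.

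By the strong Markov property and (13),

$$\mathbb E\,C(\boldsymbol a(t_0+t))\le\big(2^{12}K^{15}+64K^{12}N^2e^{-t/2}\big)C^*.$$

This is at most $(2K)^{15}C^*$ for $t\ge4\ln N$. Finally, $t_0$ is the maximum of $N$ independent unit exponential variables, so $\mathbb Et_0\le1+\ln N$. ∎

**Proof of Corollary 1.** The exact potential of [1], with its sign reversed, is

$$G=\sum_n\omega^n_{a_n}+\sum_{n<m:\,a_n=a_m}(1+w_{nm})g_{nm}.$$

It satisfies $C/2\le G\le C$.

An updating user proposes a best response with probability at least $1/M$ and accepts it. Any proposal raises $G$ in expectation by at most $\max_{x\ge0}xe^{-\theta x}=1/(e\theta)$. Also $\min_c\phi_n(c)\le2\mu_n$ and $\phi_n(a_n)\ge\gamma_n(\boldsymbol a)$. Using (11) with $\epsilon=1/(16K)$, we obtain

$$\frac d{dt}\mathbb EG\le\frac1M\,\mathbb E\Big[2\sum_n\mu_n-C\Big]+\frac N{e\theta}\le\frac1M\Big(2^9K^{11}C^*-\frac12\mathbb EG\Big)+\frac N{e\theta}.$$

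Solving this inequality and using $C\le2G$ and $G(\boldsymbol a(0))\le C(\boldsymbol a(0))$ proves the claim. ∎
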